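# Worst-Case Overshoot of Bearing-Based Gossip Localization on Surface and Solid Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a sensor network localizes itself from bearings by randomized gossip with a step size in $(0,1)$, the Euclidean norm of the stacked error never increases, but error can accumulate at one sensor. We ask by what factor $\Gamma$ the expected error of a sensor can exceed the largest initial error. We study meshes: slightly perturbed $m$-dimensional grids of $n$ sensors with links of bounded length, in which grid neighbors gossip at rate at least $1/K$. On a surface mesh ($m=2$) with $n_a$ beacons and fixed $K$, we prove $\Gamma=O(\min\{\sqrt{n_a},\sqrt{\log n}\})$. Two beacons therefore give a bound independent of $n$. For $m\ge3$ and large fixed $K$, the worst case is $n^{1/2-1/m-\Theta(K^{-1/2})}$. It occurs on the exact cubic lattice, through the choice of gossip probabilities alone. On a mesh with at least two beacons, the random trajectory stays within $O(\Gamma\log n)$ times the largest initial error at all sensors and all times, with probability at least $1-1/n$.

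## I. INTRODUCTION

A sensor that routes packets or tags events by position must use its current estimate, often long before localization has converged. It therefore matters how poor that estimate can become on the way. For scalar gossip [2] the answer is immediate: each update is a convex combination, so the largest error never grows.

Bearing-based localization is different. The protocol of Zhao and Zelazo [3] is a matrix-weighted consensus [4] whose weights are projections. Le-Phan, Trinh and Nguyen [1], [5] introduced its pairwise randomized version. If two followers with bearing $(1,0)$ have errors $(1,0)$ and $(0,1)$, one exchange with step size $\alpha$ turns the first error into $(1,\alpha)$, which is longer than both. The guarantees in [1], [3], [5] concern the Euclidean norm of the stacked error. They allow a single sensor to overshoot by a factor $\sqrt n$, and we know of no better bound for this algorithm.

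The closest earlier results concern elliptic systems. For uniformly elliptic operators with complex coefficients, the heat semigroup is bounded in the maximum norm in the plane [6]. From dimension three on, De Giorgi's example [7] shows that solutions of systems can be unbounded. Davies [8] and Hofmann, Mayboroda and McIntosh [9] obtained unbounded semigroups from such examples. The role of the dimension below has its counterpart in these works. Their counterexamples, however, rely on a designed coefficient tensor. In gossip the matrices are dictated by the bearings, and only scalar probabilities are free. The updates are also random, and isolated nodes are pinned.

This paper determines how the overshoot depends on the dimension of the mesh that the sensors occupy. On surface meshes with boundedly many beacons, the expected error is amplified by a bounded factor (Theorem 7). On solid meshes we find the worst-case exponent, together with the order of its dependence on the spread $K$ of the probabilities (Theorems 8 and 11). In three dimensions it is $1/6-\Theta(K^{-1/2})$. The lower bound comes from a self-similar chain of levers built out of frequently used links. A concentration inequality valid on every network (Theorem 4) carries these results over to the random trajectory.

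Section II fixes the model and proves a rigidity inequality. Section III contains the main results. Section IV applies them to the terrain considered in [1], and Section V lists open questions.

## II. PRELIMINARIES AND PROBLEM FORMULATION

### A. Bearing-Based Gossip and Its Expected Laplacian

Let $V$ be a set of $n$ sensors at distinct positions $p_i\in\mathbb R^d$, with $n_a\ge2$ beacons and at least one follower. An edge $e=\{i,j\}$ has bearing $g_e=(p_i-p_j)/|p_i-p_j|$ and weight $A_e=I_d-g_eg_e^\top$. In each time slot a uniformly random sensor $i$ selects a neighbor $j$ with probability $P_{ij}$. If $i$ is a follower, it replaces its estimate $\hat p_i$ by $\hat p_i-\alpha A_e(\hat p_i-\hat p_j)$, and symmetrically for $j$. This is the algorithm of [1]. We take $0<\alpha<1$, since an exchange between followers has the eigenvalue $1-2\alpha$.

A *field* $v$ assigns a vector $v_i\in\mathbb R^d$ to each sensor. Write
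$$\|v\|_S^2=\sum_{i\in S}|v_i|^2,\quad \|v\|=\|v\|_V,\quad \|v\|_1=\sum_i|v_i|,\quad \|v\|_\infty=\max_i|v_i|.$$
Let $\mathcal X$ be the space of fields that vanish at the beacons. Put $\pi_e=P_{ij}+P_{ji}$, $D_ev=A_e(v_i-v_j)$, and
$$\mathcal E(v,w)=\sum_e\pi_e\langle D_ev,D_ew\rangle,\qquad \mathcal E(v)=\mathcal E(v,v).$$
The form $\mathcal E_S$ keeps only the edges with both ends in $S$. Let $L$ be the symmetric operator of $\mathcal E$ on $\mathcal X$. It equals $n\mathbf L^{\rm M}_{ff}$ in the notation of [1].

The error $x(k)=\hat p(k)-p\in\mathcal X$ obeys $x(k+1)=W(k)x(k)$. The $W(k)$ are independent and equal $W_e$ with probability $\pi_e/n$, where $\langle W_ev,w\rangle=\langle v,w\rangle-\alpha\langle D_ev,D_ew\rangle$ on $\mathcal X$. Their mean is $\overline W=I-\tau L$ with $\tau=\alpha/n$. Expanding the square gives
$$\|W_ev\|^2\le\|v\|^2-2\alpha(1-\alpha)|D_ev|^2. \tag{1}$$
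For a scalar function $\psi$ on $V$ we use the identities
$$D_e(\psi v)=\psi_jD_ev+(\psi_i-\psi_j)A_ev_i, \tag{2}$$
$$\mathcal E(\psi v)=\mathcal E(v,\psi^2v)+\sum_{e=\{i,j\}}\pi_e(\psi_i-\psi_j)^2\langle A_ev_i,v_j\rangle. \tag{3}$$

### B. Meshes and Quantitative Bearing Rigidity

**Definition 1.** Let $2\le m\le d$ and $\kappa,K\ge1$. A network is an *$(m,\kappa,K)$-mesh* if $V$ can be identified with a cube in $\mathbb Z^m$ with $\ell$ points per side, so that $n=\ell^m$ and:

1. the first $m$ coordinates of $p_z$ are $z+\xi_z$, with $|\xi_z|_\infty\le1/4$;
2. if $|z-z'|_\infty=1$, then $\{z,z'\}$ is an edge, called a *grid edge*, and $\pi_e\ge1/K$;
3. every edge has length $|p_z-p_{z'}|\le\kappa$.

Constants $c,C>0$ depend only on $d$ and $\kappa$. Further dependence is shown by a subscript, as in $C_K$. Degrees in a mesh are at most $C$, and every edge has $|z-z'|_\infty\le2\kappa$.

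A *box of scale $\rho$* is a lattice box whose sides have between $\max\{2,c\rho\}$ and $C\rho$ points. A *region of scale $\rho$* is a union of at most $C$ such boxes, each after the first sharing a box of scale $\rho$ with an earlier one. Summing over the grid edges in $S$, put
$$\mathcal N_S(v)=\sum|D_ev|^2\le K\mathcal E_S(v),\qquad \|\nabla v\|_S^2=\sum|v_z-v_{z'}|^2 .$$

Fields $\omega=a+sp$ with $a\in\mathbb R^d$ and $s\in\mathbb R$ are called *trivial*. They satisfy $D_e\omega=0$. On a box $Q$ of scale $\rho$ the positions have variance at least $c\rho^2$. Hence, for all $z$ within distance $C\rho$ of $Q$,
$$|\omega_z|+\rho|s|\le C\rho^{-m/2}\|\omega\|_Q. \tag{4}$$

We use three classical facts, in which a bar denotes the mean.

**Lemma 2.**

1. (Nečas inequality [10, Ch. IV].) Let $\Omega\subset\mathbb R^m$ be a solid box of bounded aspect ratio and $s\in L^2(\Omega)$. If $|\int s\,\partial_af|\le\beta\|\nabla f\|_{L^2}$ for all $f\in C_c^\infty(\Omega)$ and all $a$, then $\|s-\bar s\|_{L^2}\le C\beta$.
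2. (Poincaré inequality and grid resistance [11].) On a box $Q$ of scale $\rho$, $\|v-\bar v\|_Q\le C\rho\|\nabla v\|_Q$. If $m=2$, also $|v_z-\bar v|\le C\sqrt{\log(2+\rho)}\,\|\nabla v\|_Q$ for $z\in Q$.
3. (Hardy inequality [12].) If $m\ge3$ and $v$ has finite support in $\mathbb Z^m$, then $\sum_z|v_z|^2/(1+|z|_\infty)^2\le C\|\nabla v\|^2$.

The next lemma is an inequality of Korn type.

**Lemma 3.** *For every field $v$ and every region $S$ of scale $\rho$ in a mesh, there is a trivial field $\omega$, called the fit of $v$ on $S$, with*
$$\|v-\omega\|_S^2\le C\rho^2\mathcal N_S(v). \tag{5}$$
*If $S$ is a box, then also $\|\nabla(v-\omega)\|_S^2\le C\mathcal N_S(v)$.*

*Proof:* Let $S$ be a box. The $2^m$ nodes of a unit cell $\Delta$ are pairwise joined and are not collinear, so $\mathcal N_\Delta$ vanishes exactly on trivial fields. The possible cells form a compact set up to translation. Hence there is $\omega_\Delta=a_\Delta+s_\Delta p$ with $\|v-\omega_\Delta\|_\Delta^2\le C\mathcal N_\Delta(v)$. Cells with a common face share two nodes, so $|s_\Delta-s_{\Delta'}|^2\le C(\mathcal N_\Delta+\mathcal N_{\Delta'})$.

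For each node $z$ choose a cell $\Delta(z)$ containing it, and let $v_z'$ be the first $m$ coordinates of $v_z$. Let $Y$ be the multilinear interpolant of $v'_z-s_{\Delta(z)}\xi_z$, and let $s$ be the step function with values $s_\Delta$. On a cell $\Delta$ the interpolated data equal $a'_\Delta+s_\Delta z$, up to errors controlled by $\mathcal N$ on the adjacent cells. Therefore $\|\nabla Y-sI_m\|_{L^2}^2\le C\mathcal N_S(v)$.

For $a\ne b$ and a test function $f$ we have $\int\partial_bY_b\,\partial_af=\int\partial_aY_b\,\partial_bf$. This gives $|\int s\,\partial_af|\le C\mathcal N_S(v)^{1/2}\|\nabla f\|_{L^2}$. By the Nečas inequality, $\sum_\Delta|s_\Delta-\bar s|^2\le C\mathcal N_S(v)$. Thus $\|\nabla(v-\bar sp)\|_S^2\le C\mathcal N_S(v)$, and the Poincaré inequality gives (5).

For a region, compare the fits of overlapping boxes on their common box and apply (4). ∎

**Problem.** *Determine how the overshoot*
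$$\Gamma=\sup\{\|\mathbb E\,x(k)\|_\infty:\ k\ge0,\ \|x(0)\|_\infty\le1\}=\sup_k\|\overline W^k\|_{\infty\to\infty}$$
*can grow with the size of a mesh, and how far the random error can exceed it.*

By (1), $1\le\Gamma\le\sqrt n$ on every network.

## III. MAIN RESULTS

We first relate the random trajectory to $\Gamma$. We then bound $\Gamma$ from above, and finally construct meshes on which it is large.

### A. Fluctuations Around the Expectation

The idea of the next proof is to run the updates backwards and bound the quadratic variation by the dissipated energy. It is borrowed from the analysis of rounding errors in load balancing by Sauerwald and Sun [13].

**Theorem 4.** *Consider any network, and let $\sigma^2=2\alpha/(1-\alpha)$. Fix $k$, an initial error with $\|x(0)\|_\infty\le1$, and $v\in\mathcal X$ with $\|v\|=1$. Then $Z=\langle v,x(k)-\mathbb Ex(k)\rangle$ satisfies*
$$\mathbb EZ^2\le\sigma^2\Gamma^2,\qquad \mathbb P(|Z|\ge\lambda\sigma\Gamma)\le3e^{-\lambda/2}\quad(\lambda>0).$$

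*Proof:* Let $e_s$ be the edge used in slot $k-1-s$. Put $v^0=v$, $v^{s+1}=W_{e_s}v^s$ and $y^s=\overline W^{k-1-s}x(0)$. Telescoping $\langle v^s,\overline W^{k-s}x(0)\rangle$ gives
$$Z=\sum_{s<k}(\zeta_s-\mathbb E_s\zeta_s),\qquad \zeta_s=-\alpha\langle D_{e_s}v^s,D_{e_s}y^s\rangle,$$
where $\mathbb E_s$ conditions on $e_0,\dots,e_{s-1}$. Since $\|y^s\|_\infty\le\Gamma$, inequality (1) shows that for every schedule
$$\sum_s\zeta_s^2\le4\alpha^2\Gamma^2\sum_s|D_{e_s}v^s|^2\le\sigma^2\Gamma^2 .$$
This proves the variance bound.

Let $\eta_s=\pm\zeta_s/(2\sigma\Gamma)$, so that $\sum\eta_s^2\le1/4$. For $|\eta|\le1/2$ we have $e^{\eta-\eta^2}\le1+\eta$. Hence $\mathbb E_s\exp(\eta_s-\mathbb E_s\eta_s-\eta_s^2)\le1$. It follows that $\mathbb E\exp(\pm Z/(2\sigma\Gamma))\le e^{1/4}$, and Markov's inequality finishes the proof. ∎

**Corollary 5.** *On an $(m,\kappa,K)$-mesh, for each fixed initial error with $\|x(0)\|_\infty\le1$,*
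$$\mathbb P\Big(\sup_{k\ge0}\|x(k)\|_\infty\le C_{K,\alpha}\Gamma\log n\Big)\ge1-\frac1n .$$
*Conversely, there are such an initial error, a slot $k$ and a sensor $i$ with $\mathbb P(|x_i(k)|\ge\Gamma/2)\ge1/(1+16\sigma^2)$.*

*Proof:* Let $v\in\mathcal X$ and let $\omega$ be its fit on $V$. By (5), $|\omega|\le C_K\ell\,\mathcal E(v)^{1/2}$ at two beacons, which are at least $1/2$ apart. Hence $\|\omega\|_\infty\le C_K\ell^2\mathcal E(v)^{1/2}$ and $\|v\|^2\le C_Kn^3\mathcal E(v)$.

Now (1) gives $\mathbb E\|x(k)\|^2\le n(1-c_{K,\alpha}n^{-4})^k$. At $k_*=\lceil C_{K,\alpha}n^5\rceil$ we therefore have $\|x(k_*)\|\le1$ except with probability $1/(2n)$, and the norm never increases afterwards. For the earlier slots, apply Theorem 4 to every coordinate and take a union bound.

For the converse, choose a unit field $v$ supported at one sensor with $\mathbb E\langle v,x(k)\rangle\ge3\Gamma/4$, and apply Cantelli's inequality. ∎

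### B. Upper Bounds on the Overshoot

Throughout this subsection, fix a sensor $o$ and $x\in\mathcal X$ with $\|x\|_\infty\le1$. Put
$$u=\overline W^kx,\quad t=\tau k,\quad r=\min\{\sqrt t,\ell/100\},$$
$$B_\rho=\{z\in V:|z-o|_\infty\le\rho\},\quad B=B_{10r}.$$
Our task is to bound $|u_o|$. We always have $|u_o|\le(1+C\tau)^k\le e^{Ct}$ and $|u_o|\le\sqrt n$. So we may assume that $r$ exceeds any given constant. The next lemma uses a Chebyshev expansion, as in Carne [14].

**Lemma 6.** *If $r\ge C$, then $\|u\|_B+r^2\|Lu\|_B\le Cr^{m/2}$.*

*Proof:* Fix a constant $\Lambda\ge\|L\|$. Put $\lambda(\theta)=\frac\Lambda2(1-\cos\theta)$ and $\eta=t^{-1/2}$. For $|\theta|\le\pi$,
$$\operatorname{Re}\lambda(\theta\pm\mathrm i\eta)\ge c\theta^2-C\eta^2,\qquad|\lambda(\theta\pm\mathrm i\eta)|\le C(\theta^2+\eta^2).$$
Since $\tau<1/n$ is small, $|1-\tau\lambda|^2\le\exp(-c\tau\theta^2+C\tau\eta^2)$ at these points.

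For $\nu\in\{0,1\}$, the cosine polynomial $(t\lambda)^\nu(1-\tau\lambda)^k=\sum_ja_j\cos j\theta$ is therefore at most $Ce^{-ct\theta^2}$ in modulus there. Shifting the contour gives $|a_j|\le C\eta e^{-j\eta}$. With $T_j$ the Chebyshev polynomials,
$$(tL)^\nu\overline W^k=\sum_ja_jT_j(I-2L/\Lambda).$$
The operator $T_j(I-2L/\Lambda)$ has norm at most one and couples only nodes within distance $2\kappa j$. Hence
$$\|(tL)^\nu u\|_B\le C\sum_j\eta e^{-j\eta}\min\{r+j,\ell\}^{m/2}\le Cr^{m/2}.$$
Finally, $t\ge r^2$. ∎

For surfaces we use Widman's hole-filling argument [15], with a logarithmic cutoff at the beacons.

**Theorem 7.** *On a $(2,\kappa,K)$-mesh with $n_a$ beacons, wherever they are placed,*
$$\Gamma\le C_K\min\{\sqrt{n_a},\sqrt{\log n}\}.$$

*Proof:* Constants in this proof may depend on $K$. Lemma 6 gives $\|u\|_B\le Cr$ and $\|Lu\|_B\le C/r$.

*Step 1: nested boxes.* Let $\rho_i=4^{-i}r$, for indices with $\rho_i\ge r^{3/4}$. Obtain $Q_i$ from $B_{\rho_i}$ by moving onto the boundary of $V$ every side that lies within distance $\rho_i$ of it. Then $B_{\rho_i}\subset Q_i\subset B_{2\rho_i}$. The collar $S_i=Q_i\setminus Q_{i+1}$ is a ring, a U or an L with arms of width at least $c\rho_i$, so it is a region of scale $\rho_i$.

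Put $G_i=\mathcal E_{Q_i}(u)^{1/2}$. Identity (3), with a cutoff equal to one on $B_{2r}$ and supported in $B_{4r}$, gives $G_0\le C$.

Fix an index $I$ and let $M=1+G_0+\dots+G_I$. Let $\omega_i$ be the fit of $u$ on $Q_i$. By (4) and (5), $|\omega_0|\le C$ on $Q_0$, and $|\omega_{i+1}-\omega_i|\le CG_i$ on $Q_{i+1}$. With Lemma 2(2) applied to $u-\omega_I$, we obtain
$$\|u\|_{Q_i}\le C\rho_iM\quad(i\le I),\qquad|u_o|\le C\big(M+G_I\sqrt{\log r}\big). \tag{6}$$
The choice $I=0$ proves the bound $C\sqrt{\log n}$. It also proves the bound $C\sqrt{n_a}$ unless $\epsilon=(n_a/\log r)^{1/2}$ is smaller than a constant of our choice. Assume that it is.

*Step 2: hole filling.* Let $\delta_z$ be the lattice distance from $z$ to the nearest beacon, and put
$$\zeta_z=\min\{1,\log(1+\delta_z)/\log(1+\sqrt r)\}.$$
Summing the contributions of the individual beacons gives
$$\sum_{e=\{z,z'\}}|\zeta_z-\zeta_{z'}|^2\le C\epsilon^2,\qquad\|1-\zeta\|^2\le Cn_ar\le C\epsilon^2\rho_i^2 .$$

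Fix $i<I$, let $\omega$ be the fit of $u$ on $S_i$, and put $w=u-\zeta\omega\in\mathcal X$. By (4)–(6), $|\omega|\le CM$ on $Q_i$. Using (2) and $\mathcal E_{S_i}(u)\le G_i^2-G_{i+1}^2$, we find
$$\mathcal E_{Q_i}(\zeta\omega)\le C\epsilon^2M^2,\qquad\|w\|_{Q_i}\le C\rho_iM,$$
$$\rho_i^{-2}\|w\|_{S_i}^2\le C(G_i^2-G_{i+1}^2+\epsilon^2M^2).$$

Take a $C/\rho_i$-Lipschitz cutoff $\chi$ that equals one on $Q_{i+1}$, vanishes off $Q_i$, and varies only along edges inside $S_i$. By (3),
$$\mathcal E(\chi w)\le\langle Lu,\chi^2w\rangle-\mathcal E(\zeta\omega,\chi^2w)+C\rho_i^{-2}\|w\|_{S_i}^2 .$$
The first term on the right is at most $C4^{-i}M$. By (2), $\mathcal E(\chi^2w)\le2\mathcal E(\chi w)+C\rho_i^{-2}\|w\|_{S_i}^2$, so Young's inequality handles the second term. Since $G_{i+1}^2\le2\mathcal E(\chi w)+C\epsilon^2M^2$, we arrive at
$$G_{i+1}^2\le C(G_i^2-G_{i+1}^2)+C4^{-i}M+C\epsilon^2M^2 .$$

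*Step 3: iteration.* Moving $CG_{i+1}^2$ to the left and iterating gives a constant $\theta\in(1/2,1)$, independent of $I$, with
$$G_i\le C\theta^{i/2}\sqrt M+C\epsilon M\qquad(i\le I).$$
Let $I$ be the least integer with $\theta^{I/2}\le\epsilon$. Then $I=O(\log\log r)$, so this index is admissible for large $r$. Summing over $i$ gives $M\le1+C\sqrt M+C\epsilon(I+1)M$. The quantity $\epsilon(I+1)$ tends to zero with $\epsilon$, so $M\le C$ and $G_I\le C\epsilon$. Now (6) gives $|u_o|\le C\sqrt{n_a}$. ∎

**Theorem 8.** *On an $(m,\kappa,K)$-mesh with $m\ge3$ and any set of beacons,*
$$\Gamma\le C_K\,n^{\frac12-\frac1m-\frac c{\sqrt K}} .$$

*Proof:* Write $\langle z\rangle=1+|z-o|_\infty$. We claim that every field $v$ supported in $B_{2r}$ satisfies
$$\|v/\langle z\rangle\|^2\le CK\mathcal E(v). \tag{7}$$
Such a field vanishes on a box of scale $r$ inside $B$. By (4) and (5), its fit on $B$ has $|s|^2\le Cr^{-m}\mathcal N_B(v)$. Lemma 3 then gives $\|\nabla v\|^2\le CK\mathcal E(v)$. In each coordinate, reflect $v$ evenly in the face of $V$ nearest to $o$, and extend by zero. The Hardy inequality yields (7).

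Let $0<\delta\le1/2$ and $\psi=\chi\langle z\rangle^{-\delta}$, where $\chi$ is a $C/r$-Lipschitz cutoff equal to one on $B_r$ and supported in $B_{2r}$. For either end $z$ of an edge $\{z,z'\}$,
$$|\psi_z-\psi_{z'}|\le C\delta\psi_z/\langle z\rangle+Cr^{-1-\delta}\mathbf 1_B(z).$$
Put $H=\|\psi u/\langle z\rangle\|$ and $N=r^{m/2-1-\delta}$. By Lemma 6, $|\langle Lu,\psi^2u\rangle|\le Cr^{1-\delta}\|Lu\|_BH\le CNH$. Combining (3), (7) and Lemma 6,
$$H^2\le CK(NH+\delta^2H^2+N^2).$$
For $\delta=c/\sqrt K$ the middle term is absorbed. Hence $|u_o|\le H\le C_KN\le C_K\ell^{m/2-1-\delta}$. ∎

### C. A Matching Lower Bound

Let $m\ge3$ and $K\ge3^m$, and let $\ell$ be a multiple of four. Take $V=\{-\ell/2,\dots,\ell/2-1\}^m$ and $p_z=z$, with grid edges only. We may assume $d=m$, because errors in $\mathbb R^m$ remain in $\mathbb R^m$. In this subsection $c$ and $C$ depend only on $m$.

**The linkage.** Put $\gamma=m/2-1$, $b=2^{1/\gamma}$ and $h=2b/(b-1)$. In the plane of the first two coordinates, take the three *joints*
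$$q_1=(h,1),\qquad q_2=(h+b-1,\,b),\qquad q_3=bq_1=(h+2b,\,b),$$
and the following segments:

- the *ground*, from $(h,0)$ to $(bh,0)$;
- three *guides*, from $q_1,q_2,q_3$ to the ground, in the directions $(0,-1)$, $(1,-1)$, $(0,-1)$;
- two *couplers*, $q_1q_2$ and $q_2q_3$, with directions $(1,1)$ and $(1,0)$.

The middle guide lands at $(bh-1,0)$, so these segments meet only at the joints and on the ground.

Keep the ground at rest and displace the joints by $a_1,a_2,a_3\in\mathbb R^m$. Require the relative displacement of the two ends of each guide and coupler to be parallel to that segment. These five conditions hold exactly when $(a_1,a_2,a_3)$ is a multiple of
$$\Big((0,1),\ \tfrac12(-1,1),\ \tfrac12(0,1)\Big). \tag{8}$$
Thus the linkage is a lever of ratio two.

*Stage $j$* is this diagram dilated by $r_j=r_0b^j$. Consecutive stages share a joint and its guide. We fix a small $\eta>0$ and then a large $r_0$, both depending only on $m$.

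Pair each node with a *partner* by exchanging the values $2i$ and $2i+1$ of its third coordinate. Let $\bar z$ be the member of the pair with the even value, and put $|z|_*=|\bar z|_\infty$. Define
$$\Omega_j=\{z:|z|_*\le hr_j\},\qquad T_j=\Omega_{j+1}\setminus\Omega_j,\qquad R_j=\Omega_{j+3}\setminus\Omega_{j-2}.$$
Let $J$ be the largest integer with $\Omega_{J+3}\subset\{|z|_\infty\le\ell/4\}$. We use the stages $0,\dots,J+1$.

**The probabilities.** The four *bodies* of stage $j$ are the boxes of nodes within sup-distance $\eta r_j$ of its ground or of one of its joints. Every edge inside a body is called *stiff*.

For a guide or coupler with direction $g$ as listed above, let $F$ be the cube of nodes within $\eta r_j/2$ of its initial joint. On each lattice line of direction $g$ that meets $F$, the edges between the two bodies are also stiff. These lines form a *rail*. Each has at least $cr_j$ nodes in both bodies.

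Stage $j$, with its bodies and rails, lies in $T_{j-1}\cup T_j\cup T_{j+1}$. Hence $R_j$ contains the stages $j-1,j,j+1$, and these include all stiff edges inside $T_j$.

Set $P_{zz'}=3^{-m}$ on stiff edges and $P_{zz'}=1/K$ on the others. Each node adds its unused probability to the edge to its partner. The result is an $(m,\sqrt m,K)$-mesh. Let $\mathcal F=K\mathcal E$, and let $\mathcal F_j$ be its restriction to $R_j$. All weights of $\mathcal F$ lie in $[2,2K]$. They are at least $cK$ on stiff edges, and equal $2$ on edges that are neither stiff nor partner edges.

**The lever field.** Define a vector field $U$ on the $3\eta r_j$-neighborhood of stage $j$ as follows. It vanishes near the ground and equals $2^{-j}$ times the vectors (8) near the joints. Along a guide or coupler it depends only on the longitudinal coordinate, and it interpolates linearly between its end values over the middle third. For small $\eta$ these prescriptions agree on all overlaps.

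Multiply by a cutoff equal to one on the $2\eta r_j$-neighborhoods, extend by zero, and set $u_z=U(\bar z)$. Then $D_eu=0$ on all stiff edges and all partner edges. On $T_j$ we have $|u|\le C2^{-j}$ and $|u_z-u_{z'}|\le C2^{-j}/r_j$ along edges. Since $2^j=(r_j/r_0)^\gamma$,
$$\|u\|_{R_j}\le Cr_j,\qquad\mathcal F_j(u)\le C .$$

To measure how far stage $j$ has moved, let $z$ range over the nodes within $\eta r_j/2$ of $r_jq_2$, and define
$$\varphi_j(v)=2^{j+1}\operatorname{mean}_z\,\langle v_{z-\lfloor br_j\rfloor\mathbf e_2}-v_z,\ \mathbf e_1\rangle .$$
The shifted nodes lie in the ground body. So $\varphi_j(u)=1$, and $\varphi_j$ vanishes on trivial fields. Moreover,
$$|\varphi_j(v)|\le Cr_j^{-1}\|v\|_{\text{bodies of stage }j},\qquad|\varphi_j(v)|\le Cr_j^{\gamma-m}\|v\|_1. \tag{9}$$

**Lemma 9.** *For $1\le j\le J$ and every field $v$,*
$$\varphi_j(v)^2\le C\mathcal F_j(v),\qquad|\varphi_{j+1}(v)-\varphi_j(v)|^2\le C\mathcal F_j(v)/K. \tag{10}$$
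*There is also a trivial field $\omega$ such that $y=v-\omega-\varphi_j(v)u$ satisfies*
$$\|y\|_{R_j}^2+K\sum_{\text{stiff }e\subset T_j}\ \sum_{z\in e}|A_ey_z|^2\le Cr_j^2\mathcal F_j(v). \tag{11}$$

*Proof:* Let $\omega'$ be the fit of $v$ on $R_j$. Applying (9) to $v-\omega'$ gives the first inequality.

Put $\epsilon=r_j(\mathcal F_j(v)/K)^{1/2}$ and consider one of the stages $j-1,j,j+1$. By Lemma 3, on each body $v$ is within $C\epsilon$ of its fit in the norm $\|\cdot\|$.

Consider a rail with direction $g$ and projection $A$, joining bodies with fits $\omega_1$ and $\omega_2$. The fields $A\omega_1$ and $A\omega_2$ are constant along each line of the rail. Apply the one-dimensional Poincaré inequality to $Av$ on each line and sum over the lines. This gives $\|A(\omega_1-\omega_2)\|_F\le C\epsilon$.

Write $\omega_1-\omega_2=a+s(z-z_F)$, where $z_F$ is the centroid of $F$. The variance of $Az$ on $F$ is at least $cr_j^2$, so
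$$|Aa|+r_j|s|\le C\epsilon r_j^{-m/2}.$$
After subtracting the fit on the ground, the fits on the three joints are therefore constant vectors up to an error $C\epsilon r_j^{-m/2}$. These vectors satisfy the five linear conditions of the linkage up to the same error. By (8), on the bodies of this stage $v$ is within $C\epsilon$ of a field $\omega+\varphi u$, with $\omega$ trivial and $\varphi\in\mathbb R$.

Consecutive stages share a cube of scale $r_j$ in the ground, where $u=0$. They share another at a joint, where $u$ has norm at least $cr_j$. By (4), one pair $(\omega,\varphi)$ thus serves for all three stages. By (9), both $\varphi_j(v)$ and $\varphi_{j+1}(v)$ are within $C\epsilon/r_j$ of $\varphi$. This proves the second inequality in (10), and lets us take $\varphi=\varphi_j(v)$.

Now $y$ has norm at most $C\epsilon$ on the bodies, and $D_ey=D_ev$ on stiff edges. The Poincaré inequality for $Ay$ along the lines of the rails bounds the double sum in (11) by $C\epsilon^2$. Finally, $\|\omega-\omega'\|\le Cr_j\mathcal F_j(v)^{1/2}$ on the ground body, and by (4) the same holds on $R_j$. Together with (5) and (10), this bounds $\|y\|_{R_j}$. ∎

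Let $w$ minimize $\mathcal F$ over all fields with $\varphi_1(w)=1$, ignoring the beacons. Write $\beta=\mathcal F(w)$ and $\varphi_j=\varphi_j(w)$. Let $\Theta_j$ be the part of $\mathcal F(w)$ carried by edges not contained in $\Omega_j$. The next lemma says that a load applied at the first stage is passed outward with little loss.

**Lemma 10.** *For $K\ge K_0(m)$ we have $\beta\le C\sqrt K$. Moreover, for every $\epsilon>0$ and every $\ell\ge C_{K,\epsilon}$, there are indices $1\le j\le i\le J$ with*
$$r_j\ge c_{K,\epsilon}\ell,\qquad|\varphi_j|\ge\ell^{-C/\sqrt K},\qquad\Theta_{i-2}\le\epsilon\varphi_j^2 .$$

*Proof:* Let $\delta=K^{-1/2}$ and
$$u^{(j)}_z=\min\{1,(hr_{j+3}/|z|_*)^\delta\}\,u_z .$$
By (2) and $K\delta^2=1$, the $\mathcal F$-energy of $u^{(j)}$ on the edges meeting $T_i$ is at most $Cb^{-2\delta(i-j)}$ for $i\ge j$. Its energy on the edges not contained in $\Omega_j$ is thus at most $C\sqrt K$. Testing with $u^{(1)}$ gives $\beta\le C\sqrt K$.

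Let $3\le j\le J$, and apply Lemma 9 to $w$. Let $\chi_j$ be a $C/r_j$-Lipschitz function of $|z|_*$ that equals one on $\Omega_j$, vanishes off $\Omega_{j+1}$, and varies only along edges inside $T_j$. It does not vary along partner edges.

The field $\omega+\varphi_ju^{(j)}+\chi_jy$ coincides with $w$ on $\Omega_j$, which contains stage 1. It is therefore a competitor for $w$. By minimality, (2), (10) and (11),
$$\Theta_j\le C\mathcal F_j(w)+C\sqrt K\varphi_j^2. \tag{12}$$
Also $\mathcal F_j(w)\le\Theta_{j-2}-\Theta_{j+3}$ and $\Theta_{j+3}\le\Theta_j$. So there is $\theta<1$, *independent of $K$*, with
$$\Theta_{j+3}\le\theta\,\Theta_{j-2}+C\sqrt K\varphi_j^2. \tag{13}$$

Call $j$ *good* if $\Theta_{j-2}\le\Lambda\sqrt K\varphi_j^2$. For a large constant $\Lambda$, the index $1$ is good. Let $j_0=5\lfloor c_1\sqrt K\rfloor$, and suppose that $j$ is good and $j+j_0\le J$. Each edge lies in at most five of the sets $R_i$. By (10) and the Cauchy–Schwarz inequality,
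$$\sum_{i=j}^{j+j_0-1}|\varphi_{i+1}-\varphi_i|\le C\sqrt{j_0\Theta_{j-2}/K}\le C\sqrt{c_1\Lambda}\,|\varphi_j| .$$
If $c_1\Lambda$ is small, the right side is at most $|\varphi_j|/2$. Applying (13) at $j+5,j+10,\dots,j+j_0-5$ then gives
$$\Theta_{j+j_0-2}\le(\theta^{j_0/5-1}\Lambda+C_2)\sqrt K\varphi_j^2,$$
where $C_2$ depends only on $m$.

Choose first $\Lambda\ge8C_2$, then $c_1$, and then $K_0$ so that $\theta^{j_0/5-1}\le1/8$. Since $\varphi_j^2\le4\varphi_{j+j_0}^2$, the index $j+j_0$ is good. Hence every $j=1+\nu j_0\le J$ is good and has $|\varphi_j|\ge2^{-\nu}\ge\ell^{-C/\sqrt K}$.

Finally, (10) and (12) give $\Theta_i\le C\sqrt K\mathcal F_i(w)$. So $\Theta_{i+3}\le\theta_K\Theta_{i-2}$ for $3\le i\le J$, with some $\theta_K<1$. There is therefore $i_0=i_0(K,\epsilon)$ such that $\Theta_{j+i_0-2}\le\epsilon\varphi_j^2$ for every good $j\le J-i_0$. Take the largest such $j$ of the form $1+\nu j_0$, and put $i=j+i_0$. ∎

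**Theorem 11.** *Let $m\ge3$ and $K\ge K_0(m)$, and let $\ell$ be a multiple of four. On the cubic lattice with the probabilities above, for every choice of beacons outside the central cube $\{|z|_\infty\le\ell/4\}$ and every $\alpha\in(0,1)$,*
$$\Gamma\ge c_K\,n^{\frac12-\frac1m-\frac C{\sqrt K}} .$$

*Proof:* Since $\Gamma\ge1$, we may assume $\ell\ge C_K$. Take $i$ and $j$ from Lemma 10, with $\epsilon$ to be chosen.

Let $\omega$ be the fit of $w$ on $R_i$, and put $\tilde w=\chi_i(w-\omega)\in\mathcal X$. By (2) and (5),
$$\mathcal F(\tilde w-w)=\mathcal F\big((1-\chi_i)(w-\omega)\big)\le C_K\Theta_{i-2}.$$
Comparing $\omega$ with the fit on the box $\Omega_{i+3}$, by (4) and (5), gives $\|\tilde w\|^2\le Cr_i^2\beta$.

Let $\mu=\epsilon\varphi_j^2/r_i^2$, and let $w^*$ minimize $\mathcal F(v-w)+\mu\|v\|^2$ over $v\in\mathcal X$. Testing with $\tilde w$ gives $\mathcal F(w^*-w)\le C_K\epsilon\varphi_j^2$, with $C_K$ independent of $\epsilon$. Fix $\epsilon=\epsilon(K)$ so small that (10) yields $|\varphi_j(w^*)|\ge|\varphi_j|/2$. By (9),
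$$\|w^*\|_1\ge c\,r_j^{m-\gamma}|\varphi_j|. \tag{14}$$

The minimality of $w$ means that $\mathcal F(w,v)=\beta\varphi_1(v)$ for all fields $v$. Hence $(KL+\mu)w^*=\beta f$, where $f\in\mathcal X$ represents $\varphi_1$ and $\|f\|_1\le C$. With $\vartheta=K/(K+\mu\tau)$,
$$\mu(KL+\mu)^{-1}=(1-\vartheta)\sum_{k\ge0}\vartheta^k\overline W^k .$$
By symmetry, $\|\overline W^k\|_{1\to1}=\|\overline W^k\|_{\infty\to\infty}\le\Gamma$. Thus $\mu\|w^*\|_1\le C\beta\Gamma$. Combining this with (14) and $m-\gamma-2=\gamma$,
$$\Gamma\ge c_K|\varphi_j|^3\,\ell^{\gamma}\ge c_K\,\ell^{\gamma-3C/\sqrt K}.$$
Since $n=\ell^m$, the theorem follows. ∎

**Remark 12.** Theorems 7, 8 and 11 also hold for the deterministic protocol $\dot x=-Lx$, a weighted form of the protocol in [3]. Indeed, $e^{-tL}$ is a convex combination of powers of $\overline W$, and $\mu(KL+\mu)^{-1}$ is an average of the operators $e^{-tL}$.

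## IV. EXAMPLE

The simulation in [1] places 1089 sensors over a square grid on the surface of height $\sin\varrho/\varrho$, where $\varrho$ is the distance from the vertical axis. It uses two beacons. Join each sensor to its up to eight grid neighbors, and let it choose among them uniformly. The surface has slope at most $1/2$. After the grid spacing is rescaled to one, the network is thus a $(2,2,4)$-mesh, however far the grid is extended.

By Theorem 7, the expected error of a sensor never exceeds an absolute constant times the largest initial error, wherever the two beacons are. By Corollary 5, the realized error never exceeds $C_\alpha\log n$ times that error, with probability at least $1-1/n$.

Now let the sensors fill a three-dimensional cubic lattice, with two beacons near a corner. Theorem 11 provides probabilities, all at least $1/K$, for which the overshoot is at least $c_Kn^{1/6-C/\sqrt K}$. By Corollary 5, half of this amplification occurs in an individual run with probability bounded away from zero, uniformly in $n$. The two networks live in the same ambient space and run the same algorithm. The difference comes from the dimension of the set that the sensors occupy.

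These conclusions are asymptotic. We have not evaluated the constants or run simulations.

## V. CONCLUSION

Bearing-based gossip has no maximum principle. On surface meshes with boundedly many beacons, its expectation nevertheless obeys one up to a constant factor. On meshes of dimension $m\ge3$ with large fixed $K$, this fails by a worst-case factor $n^{1/2-1/m-\Theta(K^{-1/2})}$. On any mesh, randomness adds at most a logarithmic factor with high probability.

Three questions remain open. We do not know whether the dependence on $n_a$ in Theorem 7 is necessary, or whether the factor $\log n$ in Corollary 5 can be reduced. We also do not know whether the overshoot is bounded on the three-dimensional lattice when neighbors are chosen uniformly.
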